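# Non-separable Models with High-dimensional Data: The Sharp Sparsity Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the mean and distribution of potential outcomes when the treatment is continuous and $s$ out of $p$ controls affect the outcome at each treatment level. Su, Ura and Zhang (2019) derive a Bahadur representation under sparse models for both the outcome and the treatment. At bandwidth $n^{-1/5}$ they need $s\log p$ to be below $n^{3/10}$, up to logarithms. Under the same smoothness we raise this bound to $n^{15/29}$, which exceeds $\sqrt n$, and we prove that the exponent cannot be raised further. If the outcome model is sparse up to a negligible error, inference in this range needs no model for how the treatment depends on the controls. Our estimator balances the controls in wide treatment windows and then smooths in a narrow one. We also determine the minimax rate for the mean potential outcome at all orders of smoothness.

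**Keywords:** Balancing weights, Continuous treatment, High dimension, Lasso, Minimax rate

**JEL codes:** C14, C21

## 1 Introduction

With many controls, inference on a continuous treatment usually rests on two models, one for the outcome and one for the conditional density of the treatment. Su, Ura and Zhang (2019, hereafter SUZ) take both to be approximately $s$-sparse. Their main result, Theorem 3.3, gives a linear expansion of the estimated mean and distribution of the potential outcome, with remainder $o_p((nh)^{-1/2})$ at bandwidth $h$. They assume three derivatives of the outcome regression and two of the density, both in the treatment. With $L=\log(p\vee n)$, their Assumptions 2.7 and 5.1 force $sL=o(n^{3/10}L^{1/5})$.

This paper finds how large $s$ can be. Under the smoothness used by SUZ, we obtain a linear expansion whenever
$$
sL=o\big(n\,(nh)^{-35/58}\big).\tag{1.1}
$$
At $h\asymp n^{-1/5}$ this is $sL=o(n^{15/29})$. The treatment density may depend on the controls in an arbitrary way, subject to overlap, so it need not be consistently estimable. If it does follow the model of SUZ, we recover their influence function throughout the range (1.1). A lower bound shows that the range is sharp, even when their treatment model is known to hold.

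The paper relates to two literatures. The first concerns doubly robust estimation with continuous treatments; see Kennedy et al. (2017), Colangelo and Lee (2020), Klosin (2021) and Takatsu and Westling (2025). Their remainders involve the product of the errors in two nuisance estimators. Bonvini and Kennedy (2022) and Zhang, Liu and Zhang (2026) reduce the remainder by higher-order corrections that exploit approximation of the nuisance functions in the covariates. Multiplying the usual nonparametric rates for two sparse nuisance functions suggests the exponent in (1.1). We show that it is attainable with only one of them sparse, and that it is optimal.

The second concerns balancing weights (Zubizarreta, 2015). Ai, Huang and Zhang (2026) use minimum-variance weights for continuous treatments, and Sengupta and Imai (2026) balance a given basis within treatment bins. For a binary treatment, Athey, Imbens and Wager (2018), Wang and Shah (2024) and Liu, Wang and Wang (2023) show that one sparse model suffices when $s\log p=o(\sqrt n)$.

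Our method is closest to the residual balancing of Athey, Imbens and Wager. Replacing $n$ by the local sample size $nh$ in their condition would give only $n^{2/5}$ at $h\asymp n^{-1/5}$. We depart from their method in two ways. First, we balance in a window much wider than $h$ and do not let the weights depend on where an observation lies inside it. The imbalance is then governed by the larger sample, and the unused locations act as a local experiment. Second, we repeat the balancing over nested windows, which exploits any order of smoothness of the density without estimating it. Local randomization is familiar from regression discontinuity designs (Cattaneo, Frandsen and Titiunik, 2015), and Wang and Shah also keep their balancing step blind to the realized treatments. To our knowledge, the nested construction and the minimax rates are new.

Section 2 sets out the model, Section 3 the estimator and its expansion, and Section 4 the confidence bands. Section 5 gives the minimax rate and Section 6 concludes. Proofs are in the appendices.

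For an averaging operator $\mathbb A$, write $\|z\|_{\mathbb A}=(\mathbb Az^2)^{1/2}$. Expectation is $\mathbb E$ or $\mathbb P$, the logistic CDF is $\Lambda$, and $K_h(\cdot)=K(\cdot/h)/h$. For vectors, let
$$
\|v\|_{(s)}=\max_{|S|\le s}\|v_S\|_2,\qquad [\delta]_s=\|\delta\|_2+\|\delta\|_1/\sqrt s .
$$
The Hölder norm $\|\cdot\|_{C^\gamma}$ controls the derivatives of orders $0,\dots,\lceil\gamma\rceil-1$ and the Hölder constant, of order $\gamma-\lceil\gamma\rceil+1$, of the last one. "With high probability" (w.h.p.) means with probability $1-O(n^{-5})$. Implicit constants depend only on the fixed constants in the assumptions and the algorithm. A bound that holds w.h.p. therefore holds uniformly on any grid of at most $n^4$ evaluation points, with probability tending to one.

## 2 Model and Parameters of Interest

The outcome is $Y=\Gamma(T,X,A)$, where $T$ is a scalar treatment, $X$ collects the controls and $A$ is unobserved. The potential outcome is $Y(t)=\Gamma(t,X,A)$.

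**Assumption 1.** The sample $(Y_i,T_i,X_i)_{i\le n}$ is i.i.d., and $A$ is independent of $T$ given $X$.

We treat two cases together, using a response $V$ and a link $G$.

- In the *mean case*, $V=Y$ and $G(z)=z$.
- In the *distribution case*, $V=1\{Y\le u\}$ and $G=\Lambda$.

Put $\nu_t(x)=\mathbb E(V\mid T=t,X=x)$, $\eta_t=G^{-1}(\nu_t)$ and $\epsilon=V-\nu_T(X)$. The target $\mu(t)=\mathbb E\nu_t(X)$ equals $\mathbb EY(t)$ in the first case and $\mathbb P(Y(t)\le u)$ in the second. We usually suppress $u$.

Let $f_t(x)$ and $F_t(x)$ be the conditional density and CDF of $T$. The point $t$ ranges over a compact interval $\mathcal T$. The next conditions hold on a fixed, slightly larger interval and for all $x$ in the support of $X$.

**Assumption 2.**

1. $|V|\le C_0$, $|\eta_t(x)|\le C_0$ and $C_0^{-1}\le f_t(x)\le C_0$.
2. For some $\alpha,\beta>0$, we have $\|\eta_\cdot(x)\|_{C^\alpha}\vee\|f_\cdot(x)\|_{C^\beta}\le H(x)$, where $\|H\|_{\mathbb P}\le C_0$ and $H\le C_0\log n$.

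**Assumption 3.** The dictionary $b(x)\in\mathbb R^p$, $p\ge2$, has $b_1=1$ and $\|b(x)\|_\infty\le\zeta_n$.

1. For some $\ell_n\to\infty$, we have $C_0^{-1}\|\delta\|_2\le\|b'\delta\|_{\mathbb P}\le C_0\|\delta\|_2$ whenever $\|\delta\|_0\le s\ell_n$.
2. $\eta_t=b'\theta_t+r_t$, where $\|\theta_t\|_0\le s$, $\|r_t\|_{\mathbb P}\le\bar r$ and $\|r_t\|_\infty\le1\wedge\zeta_n\sqrt s\,\bar r$.

SUZ have $(\alpha,\beta)=(3,2)$ and bounded $H$. As in their paper, the support of $\theta_t$ may change with $t$. Unlike them, we bound the response in the mean case, and we state Assumption 3 in population norms and on the scale of the index. No sparsity or smoothness in $x$ is imposed on $f_t(x)$.

## 3 Estimation

Split the data into a training sample of size $n_0\le n/2$ and a main sample $I$ of size $N=n-n_0$. Let $\mathbb P_N$ be the average over $I$. We use a bandwidth $h_1$ for the Lasso, $m$ for balancing and $h$ for the final smoothing. Define
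$$
\rho=\frac{sL}{n},\qquad \rho_0=\frac{sL}{n_0},\qquad e_n=h_1^\alpha+\sqrt{\rho_0/h_1}+\bar r,\qquad \omega_n=m^\beta+\sqrt{\rho/m}.
$$

**Assumption 4.**

1. The kernel $K$ is bounded, is supported on $[-1,1]$ and integrates to one. For an integer $\kappa\ge1$, $\int v^jK(v)dv=0$ for $1\le j<\kappa$.
2. For some $c_0>0$, we have $n^{c_0-1}\le h\le h_1\wedge m$ and $h_1\vee m\le n^{-c_0}$.
3. $\zeta_n^2(\rho_0/h_1+\rho/m)\log^3n\to0$.

### 3.1 The First Stage Estimation

We fit a local polynomial Lasso, in the spirit of Lee and Mammen (2016) and SUZ. Let $k_\alpha=\lceil\alpha\rceil-1$. Fix distinct nodes $v_0=0,v_1,\dots,v_{k_\alpha}$ in $[-1,1]$ with Lagrange polynomials $\pi_k$, and put $t_k=t+h_1v_k$. Let
$$
Z_i=\Big(\pi_k\big(\tfrac{T_i-t}{h_1}\big)b(X_i)\Big)_{k\le k_\alpha},\qquad \mathbb Qz=\frac1{2n_0h_1}\sum_{i\notin I,\ |T_i-t|\le h_1}z_i .
$$
With $\Psi'=G$ and $\lambda=C_\lambda e_n/\sqrt s$, let $\hat\vartheta=(\hat\vartheta_k)_{k\le k_\alpha}$ solve
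$$
\min_\vartheta\ \mathbb Q[\Psi(Z'\vartheta)-VZ'\vartheta]+\lambda\|\vartheta\|_1
\quad\text{subject to}\quad \max_{i\le n,\ k\le k_\alpha}|b(X_i)'\vartheta_k|\le C_0+1 .\tag{3.1}
$$
For $|t'-t|\le h_1$, set $\hat\eta_{t'}=\sum_k\pi_k((t'-t)/h_1)\,b'\hat\vartheta_k$ and $\hat\nu_{t'}=G(\hat\eta_{t'})$.

**Theorem 3.1.** *Under Assumptions 1–4, if $C_\lambda$ is large enough, then $\max_k[\hat\vartheta_k-\theta_{t_k}]_s\lesssim e_n$ w.h.p.*

The constraint in (3.1) keeps the loss strongly convex in the fitted values. We therefore do not need sup-norm consistency, whose usual proof requires $s^2=o(nh_1)$.

### 3.2 The Second Stage Estimation

Let $J=\max(1,\lceil\beta\rceil-1)$. For $j=1,\dots,J$, define
$$
m_j=2^{J-j}m,\qquad B_j=\{i\in I:|T_i-t|\le m_j\},\qquad \mathbb A_jz=\frac1{2Nm_j}\sum_{i\in B_j}z_i .
$$
Let $K^\circ$ be a bounded kernel on $[-2,2]$ that integrates to one, has vanishing moments of orders $1,\dots,\lceil\beta\rceil-1$, and is *constant on $[-1,1]$*. One choice is zero on $[-1,1]$ and a suitable polynomial on the rest of $[-2,2]$. The features to be balanced are $D_i=G'(\hat\eta_t(X_i))\,b(X_i)$.

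**Algorithm 3.1.**

1. Take initial weights with $|w_i^0|\le C_0$, $i\in I$, computed from the training sample and the covariates. The choice $w^0=0$ is allowed.
2. For $j=1,\dots,J$, let $d^j$ minimize $\mathbb A_jd^2$ over $(d_i)_{i\in B_j}$, subject to $|d_i|\le C_0(1+C_0^2)$ and
$$
\Big\|\mathbb A_j[dD]+\mathbb P_N\big[K^\circ_{m_j}(T-t)w^{j-1}D\big]-\mathbb P_ND\Big\|_{(s)}\le C_j\omega_n .\tag{3.2}
$$
Put $d^j=0$ if the program is infeasible. Set $w^j=w^{j-1}+d^j$ on $B_j$.
3. With $w=w^J$, return
$$
\hat\mu(t)=\mathbb P_N\hat\nu_t(X)+\mathbb P_N\big[wK_h(T-t)\{V-\hat\nu_T(X)\}\big].\tag{3.3}
$$

All the programs are convex. If $\beta\le2$ and $w^0=0$, there is a single step, which matches the weighted mean of $D$ in the window of radius $m$ to its mean in the main sample.

Let $\bar f_j(x)$ be the average of $f_{t'}(x)$ over $|t'-t|\le m_j$, and let
$$
\Delta_n=\|1-w^0f_t\|_{\mathbb P_N}+\sqrt{\log n/(nm)} .
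$$
This quantity is always bounded, and it is small when $w^0$ estimates $1/f_t$. The next lemma says that the weights achieve balance at the level $t$ itself, with the accuracy of the wide window.

**Lemma 3.1.** *Under Assumptions 1–4, choose $C_1,\dots,C_J$ successively large enough. Then w.h.p. every program (3.2) is feasible, and*
$$
\big\|\mathbb A_J[wf_tD/\bar f_J]-\mathbb P_ND\big\|_{(s)}\lesssim\omega_n,\qquad \|w-1/f_t\|_{\mathbb A_J}\lesssim\Delta_n .
$$

From now on the tuning constants are chosen as in Theorem 3.1 and Lemma 3.1.

**Theorem 3.2.** *Under Assumptions 1–4,*
$$
\hat\mu(t)-\mu(t)=\mathbb P_N[wK_h(T-t)\epsilon]+(\mathbb P_N-\mathbb P)\nu_t(X)+R,
$$
*where w.h.p. $|R|\lesssim\mathcal R_n$, with*
$$
\mathcal R_n=e_n\omega_n+\|G''\|_\infty e_n^2+\bar r\Delta_n+e_n\Big(\frac h{h_1}\Big)^{\alpha\wedge\kappa}+e_n\sqrt{\frac{\log n}{nh}}+\frac{\log n}{nh}.
$$
*Moreover, w.h.p.,*
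$$
\big|\mathbb P_N[(w-1/f_t)K_h(T-t)\epsilon]\big|\lesssim\Delta_n\sqrt{\frac{\log n}{nh}}+\frac{\log n}{nh}.\tag{3.4}
$$

We now specialize to the setting of SUZ. Their doubly robust score is
$$
\Pi_t=K_h(T-t)\{V-\nu_t(X)\}/f_t(X)+\nu_t(X).
$$

**Corollary 3.1.** *Let Assumptions 1–3 and 4.1 hold with $(\alpha,\beta,\kappa)=(3,2,2)$. Let $h\asymp n^{-\gamma}$ with $\gamma\in[1/5,1/3)$. Suppose that (1.1) holds and $\zeta_n^2\rho^{4/5}\log^3n\to0$. Take $h_1=(\rho_0^{3/7}+\bar r)^{1/3}$ and $m=\rho^{1/5}$, and let $n_0/n\to0$ sufficiently slowly. The following statements hold uniformly on any grid of at most $n^4$ points $(t,u)$ at which the assumptions are satisfied.*

1. *If $\bar r=o((nh)^{-1/2})$, then, with $w^0=0$,*
$$
\hat\mu(t)-\mu(t)=\mathbb P_N[wK_h(T-t)\epsilon]+o_p((nh)^{-1/2}).
$$
2. *Suppose instead that $\bar r(\bar r+\rho^{1/3})=o((nh)^{-1/2})$. Suppose also that $\Lambda^{-1}(F_t)$ is bounded by $C_0$ and satisfies Assumption 3.2 with an error bound $O(\sqrt\rho)$ in place of $\bar r$. Then, with the initial weights given in the proof,*
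$$
\hat\mu(t)-\mu(t)=(\mathbb P_N-\mathbb P)\Pi_t+o_p((nh)^{-1/2}).
$$

Part 1 dispenses with the treatment model. Part 2 gives the influence function of SUZ and, since $N/n\to1$, their asymptotic variance. Their bias of order $h^2$ is absent because (3.3) subtracts a local polynomial fit. This plays the role of the bias correction in Takatsu and Westling (2025).

Part 2 allows $\bar r=O(\sqrt\rho)$ throughout (1.1), because $5/6>29/35$. It also allows the error $\bar r\asymp\sqrt{\rho/h_1'}$ of SUZ under their rate conditions, where $h_1'$ is their first-stage bandwidth. Indeed, those conditions give $h_1'\le\rho^{1/5}$ and $\rho/h_1'^{3/2}=o((nh)^{-1/2})$.

### 3.3 The Third Stage Estimation

If $\mu$ is Lipschitz in $(t,u)$, rounding to a grid of mesh $1/n$ extends the estimator to a compact set of pairs with additional error $O(1/n)$. The marginal effect $\mu'(t)$ can be estimated by $\{\hat\mu(t+h)-\hat\mu(t-h)\}/(2h)$. In the setting of Corollary 3.1 the differencing error is $O(h^2)$, so this estimator inherits a linear expansion with remainder $o_p((nh^3)^{-1/2})$. Quantiles are handled by inversion in the next section.

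## 4 Inference

Let $\mathcal G$ be a grid of at most $n^4$ points $(t,u)$, possibly a single point. At each point put
$$
\hat\psi_i=w_iK_h(T_i-t)\{V_i-\hat\nu_{T_i}(X_i)\},\qquad \hat\sigma^2=\mathbb P_N\hat\psi^2/N .
$$
Draw independent standard normal variables $\xi_i$. Let $\hat c$ be the $(1-a)$-quantile of $\max_{\mathcal G}|\mathbb P_N[\xi\hat\psi]|/\hat\sigma$ given the data.

**Theorem 4.1.** *Let Assumptions 1–4 hold on $\mathcal G$, with $\operatorname{Var}(V\mid T,X)$ bounded away from zero for $T$ near $\mathcal T$. Suppose that $e_n\le n^{-c}$ for some $c>0$ and that $\max_{\mathcal G}\mathcal R_n\sqrt{nh\log(2|\mathcal G|)}\to_p0$. Then*
$$
\mathbb P\big(|\hat\mu-\mu|\le\hat c\,\hat\sigma\text{ at every point of }\mathcal G\big)\to1-a .
$$

The weights need not converge. Pointwise intervals are valid under either part of Corollary 3.1, including at $h\asymp n^{-1/5}$. Bands require a factor $\sqrt{\log n}$ of slack in the remainder conditions.

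Following Chernozhukov et al. (2020), a band for the distribution can be inverted. On the coverage event, for every grid value of $t$ and every $\tau$, the $\tau$-quantile of $Y(t)$ lies between $\sup\{u:\hat\mu+\hat c\hat\sigma<\tau\}$ and $\inf\{u:\hat\mu-\hat c\hat\sigma\ge\tau\}$, where $u$ runs over the grid.

## 5 Minimax Rates

Fix $t$, and fix $u$ in the distribution case. Let $\mathcal P$ be the set of laws satisfying Assumptions 1–3 with $\zeta_n=1$ and $\bar r=0$, where $C_0$ is a sufficiently large constant. Put $\bar\alpha=\alpha/(2\alpha+1)$, $\bar\beta=\beta/(2\beta+1)$ and
$$
r_n^*=n^{-\bar\alpha}+\rho^{\,\bar\alpha+\max(\bar\beta,\,2\bar\alpha^2)} .
$$

**Theorem 5.1.** *Suppose that $s\ge2$, $\rho\le n^{-c_0}$ and $p\ge s^2n^{c_0}$ for some $c_0>0$.*

1. *In the mean case for all $\alpha,\beta>0$, and in the distribution case for $\beta\le\alpha$, some estimator $\tilde\mu$ satisfies $\sup_{P\in\mathcal P}\mathbb E_P|\tilde\mu-\mu(t)|\lesssim r_n^*$.*
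2. *In both cases and for all $\alpha,\beta>0$, there is $c>0$ such that, for large $n$,*
$$
\inf_{\tilde\mu}\sup_{P\in\mathcal P}P\big(|\tilde\mu-\mu(t)|\ge c\,r_n^*\big)\ge1/4 .
$$
*This remains true on the subclass where $F_t$ is exactly logistic with an $s$-sparse index. If $H$ must also be bounded, it remains true with the second term of $r_n^*$ divided by $\log n$.*

For $(\alpha,\beta)=(3,2)$ the minimax rate is
$$
n^{-3/7}+(sL/n)^{29/35}.
$$
Condition (1.1) says precisely that the second term is $o((nh)^{-1/2})$. If that term is of larger order than $(nh)^{-1/2}$, no estimator is uniformly $\sqrt{nh}$-consistent. With bounded derivatives, as in SUZ, the same conclusion holds up to a logarithm.

In general the rate has an elbow at $\beta_*=2\alpha^2/(4\alpha+1)$, the value at which $\bar\beta=2\bar\alpha^2$. Smoothness of the density in the treatment improves the second term only above $\beta_*$. Wherever the bounds match, a sparse logistic model for the treatment does not improve the rate at all.

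## 6 Conclusion

Smoothness of the treatment density in the treatment level can replace a model for its dependence on the controls. Under the smoothness of SUZ, this yields inference up to the sharp sparsity exponent $15/29$. Our tuning uses the smoothness orders and upper bounds on $s$, $\bar r$ and $C_0$, and we have not studied adaptation. The minimax rate in the distribution case with $\beta>\alpha$ also remains open.

## Appendix A. Proofs of the Main Results

We use Bernstein's inequality, often conditionally, in the following form. If the $z_i$ are independent, $|z_i|\le M$, and their variances sum to $\sigma^2$, then w.h.p.
$$
\Big|\sum(z_i-\mathbb Ez_i)\Big|\lesssim\sigma\sqrt{\log n}+M\log n .
$$
This holds simultaneously for a number of sums polynomial in $n$, and for $O(p)$ sums if $L$ replaces $\log n$. For $z_i\ge0$ it gives $\sum z_i\lesssim\sum\mathbb Ez_i+M\log n$.

Set $B_0=I$, $\mathbb A_0=\mathbb P_N$, $\bar f_0=1$ and $\mathbb M_jz=\mathbb A_j[z/\bar f_j]$. Let $\mathcal F_j$ be generated by the training sample, all covariates, the set $B_j$, and the $T_i$ with $i\in I\setminus B_j$. These $\sigma$-fields increase with $j$, and the first stage is $\mathcal F_0$-measurable. Since $K^\circ$ is constant on $[-1,1]$, the weights $w^j$ are $\mathcal F_j$-measurable.

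Given $\mathcal F_j$, the pairs $(T_i,V_i)$, $i\in B_j$, are independent. For $j\ge1$, $T_i$ then has density $f_{t'}(X_i)/(2m_j\bar f_j(X_i))$ on $|t'-t|\le m_j$. Let $z_i(\cdot)$ be $\mathcal F_j$-measurable functions that vanish outside this interval, with no support restriction if $j=0$. Then
$$
\mathbb E[\mathbb P_Nz(T)\mid\mathcal F_j]=\mathbb M_j\!\int z(t')f_{t'}dt',\qquad
\operatorname{Var}[\mathbb P_Nz(T)\mid\mathcal F_j]\le\frac1N\mathbb M_j\!\int z(t')^2f_{t'}dt' .\tag{A.1}
$$

The next two lemmas hold under Assumptions 1–4 and are proved in Appendix B.

**Lemma A.1.** *We always have $|v'\delta|\le\|v\|_{(s)}[\delta]_s$. For each fixed integer $M\ge1$, the following hold w.h.p. for $0\le j\le J$, with implicit constants free of $M$.*

1. *$\|b'\delta\|_{\mathbb A_j}\lesssim[\delta]_s$ for all $\delta$, and $\|\mathbb A_j[zb]\|_{(s)}\lesssim\|z\|_{\mathbb A_j}$ for all arrays $z$.*
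2. *$\|\delta\|_2\lesssim\|Z'\delta\|_{\mathbb Q}+\|\delta\|_1/\sqrt{Ms}$ for all $\delta$.*
3. *For $\mathbb A\in\{\mathbb Q,\mathbb A_j\}$, we have $\|H\|_{\mathbb A}\lesssim1$ and $\max_k\|r_{t_k}\|_{\mathbb A}\lesssim\bar r$.*

**Lemma A.2.** *Write $v\approx v'$ if $\|v-v'\|_{(s)}\lesssim\omega_n$ w.h.p. For $1\le j\le J$ and any uniformly bounded $\mathcal F_{j-1}$-measurable array $z$,*
$$
\mathbb M_j[zD]\approx\mathbb M_{j-1}[zD],\qquad \mathbb P_N[K^\circ_{m_j}(T-t)zD]\approx\mathbb M_j[f_tzD].
$$

**Proof of Theorem 3.1.** The argument follows Bickel, Ritov and Tsybakov (2009). The vector $\vartheta=(\theta_{t_k})_k$ is feasible in (3.1), and its support $S$ has at most $(k_\alpha+1)s$ elements. For $|T-t|\le h_1$, polynomial interpolation gives
$$
|\eta_T(X)-Z'\vartheta|\lesssim H(X)h_1^\alpha+\sum_k|r_{t_k}(X)| .
$$
Hence $\|\nu_T-G(Z'\vartheta)\|_{\mathbb Q}\lesssim e_n$ by Lemma A.1.3. Bernstein's inequality and Assumption 4.3 give $\|\mathbb Q[\epsilon Z]\|_\infty\lesssim\sqrt{L/(n_0h_1)}$, so this norm is at most $\lambda/2$ for large $C_\lambda$.

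Put $\delta=\hat\vartheta-\vartheta$ and $x=\|Z'\delta\|_{\mathbb Q}$. On the feasible set the fitted indices are bounded, so $\Psi''$ is bounded below there. Comparing the objective at $\hat\vartheta$ and $\vartheta$ yields
$$
cx^2+\tfrac\lambda2\|\delta\|_1\le Ce_nx+2\lambda\|\delta_S\|_1 .
$$
By Lemma A.1.2, the last term is at most $C\lambda\sqrt s\,x+C\lambda\|\delta\|_1/\sqrt M$. For large $M$ we obtain $x^2+\lambda\|\delta\|_1\lesssim e_nx$. Thus $x\lesssim e_n$ and $\|\delta\|_1\lesssim\sqrt s\,e_n$. Lemma A.1.2 now gives $\|\delta\|_2\lesssim e_n$. ∎

**Proof of Lemma 3.1.** Define $\chi^0=1-w^0f_t$, and $\chi^j=d^j(\bar f_j-f_t)$ for $j\ge1$. Because the windows are symmetric,
$$
|\bar f_j-f_t|\lesssim Hm^{\beta\wedge2}\qquad(j\ge1).\tag{A.2}
$$
We prove feasibility by induction, together with
$$
\mathbb P_ND\approx\mathbb M_j[(w^jf_t+\chi^j)D].\tag{A.3}
$$
For $j=0$ this is an identity. Suppose it holds for $j-1$. Lemma A.2 gives
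$$
\mathbb P_ND\approx\mathbb M_j[(w^{j-1}f_t+\chi^{j-1})D]\approx\mathbb P_N[K^\circ_{m_j}(T-t)w^{j-1}D]+\mathbb A_j[(\chi^{j-1}/\bar f_j)D].
$$
The constants here do not involve $C_j$, so $d=\chi^{j-1}/\bar f_j$ satisfies (3.2) when $C_j$ is large. It also satisfies the bound on $|d_i|$, since $|\chi^0|\le1+C_0^2$ and, for $j\ge2$, $\max_i|\chi_i^{j-1}|\to0$ by (A.2). The program is therefore feasible, and minimality gives
$$
\|d^j\|_{\mathbb A_j}\le C_0\|\chi^{j-1}\|_{\mathbb A_j}.\tag{A.4}
$$
By (3.2) for $d^j$ and Lemma A.2,
$$
\mathbb P_ND\approx\mathbb M_j[(d^j\bar f_j+w^{j-1}f_t)D]=\mathbb M_j[(w^jf_t+\chi^j)D].
$$
This completes the induction.

Since $d^1$ is bounded, (A.2) and Lemma A.1.3 give $\|\chi^1\|_{\mathbb A_1}\lesssim m^{\beta\wedge2}$. Steps with $j\ge2$ occur only if $\beta>2$. For these steps $\mathbb A_jz\le2\mathbb A_{j-1}z$ whenever $z\ge0$, so (A.2) and (A.4) give
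$$
\|\chi^j\|_{\mathbb A_j}\lesssim m^2\log n\,\|d^j\|_{\mathbb A_j}\lesssim m\,\|\chi^{j-1}\|_{\mathbb A_{j-1}} .
$$
In all cases $\|\chi^J\|_{\mathbb A_J}\lesssim m^\beta$. By Lemma A.1.1, $\mathbb M_J[\chi^JD]\approx0$, and (A.3) proves the first bound.

The same inequalities give $\|d^j\|_{\mathbb A_j}\lesssim\|\chi^0\|_{\mathbb A_1}$ for every $j$. Bernstein's inequality given $\mathcal F_0$ shows that $\|\chi^0\|_{\mathbb A_1}\lesssim\Delta_n$. The second bound follows because $w-1/f_t=\sum_jd^j-\chi^0/f_t$. ∎

**Proof of Theorem 3.2.** Let $g_{t'}=\nu_{t'}-\hat\nu_{t'}$. By (3.3),
$$
R=\mathbb P_N[wK_h(T-t)g_T]-\mathbb P_Ng_t .\tag{A.5}
$$

*Step 1: regularity of $g$.* Put
$$
\Xi_i=H(X_i)h_1^\alpha+\sum_k|\eta_{t_k}(X_i)-\hat\eta_{t_k}(X_i)| .
$$
These variables are bounded and $\mathcal F_0$-measurable. Theorem 3.1 and Lemma A.1 give $\|\Xi\|_{\mathbb A_0}+\|\Xi\|_{\mathbb A_J}\lesssim e_n$.

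Fix $i$ and regard $\eta$, $\hat\eta$ and $g$ as functions of $v\in[-1,1]$, where $t'=t+h_1v$. The difference between $\eta$ and its Taylor polynomial of degree $k_\alpha$ has $C^\alpha$ norm $O(Hh_1^\alpha)$. That polynomial minus $\hat\eta$ has degree at most $k_\alpha$ and values $O(\Xi_i)$ at the nodes. Hence $\|\eta-\hat\eta\|_{C^\alpha}\lesssim\Xi_i$.

Since $\hat\eta$ is a polynomial with bounded values at the nodes, both $\hat\eta$ and $\eta$ have bounded $C^\alpha$ norm in $v$. The identity $g=(\eta-\hat\eta)\int_0^1G'(\hat\eta+y(\eta-\hat\eta))dy$ then gives
$$
\|g\|_{C^\alpha[-1,1]}\lesssim\Xi_i .\tag{A.6}
$$

*Step 2: the narrow window.* The weights are bounded and $\mathcal F_J$-measurable, and $h\le m_J$. By (A.1), the first term of (A.5) has conditional mean $\mathbb M_J[w\int K(v)g_{t+hv}f_{t+hv}dv]$ and conditional variance $O(e_n^2/(nh))$. Its summands are $O(1/(nh))$. Its deviation from the conditional mean is therefore bounded by a multiple of the last two terms of $\mathcal R_n$.

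Let $\varrho=h/h_1$. By (A.6) and Assumption 2,
$$
g_{t+hv}=\sum_{l<\alpha}c_l(\varrho v)^l+O(\Xi\varrho^\alpha),\qquad f_{t+hv}=\sum_{l<\beta}c_l'(\varrho v)^l+O(Hh^\beta).
$$
Here $|c_l|\lesssim\Xi$, and $|c_l'|\lesssim1$ because $Hh_1\lesssim1$. Multiplying the expansions and using the moments of $K$ gives
$$
\Big|\int K(v)g_{t+hv}f_{t+hv}dv-g_tf_t\Big|\lesssim\Xi(\varrho^{\alpha\wedge\kappa}+Hh^\beta).
$$
By Cauchy–Schwarz and $h^\beta\le\omega_n$,
$$
R=\mathbb M_J[wf_tg_t]-\mathbb P_Ng_t+O(\mathcal R_n).
$$

*Step 3: balance.* With $\delta=\theta_t-\hat\vartheta_0$ and $z=G'(\hat\eta_t)r_t$, Taylor's theorem gives
$$
g_t=D'\delta+z+O(\|G''\|_\infty\Xi^2).
$$
The first term contributes $O(\omega_n[\delta]_s)=O(e_n\omega_n)$, by Lemmas 3.1 and A.1. The third contributes $O(\|G''\|_\infty e_n^2)$. The second contributes
$$
\mathbb M_J[(wf_t-1)z]+(\mathbb M_Jz-\mathbb P_Nz).
$$
The first part is $O(\bar r\Delta_n)$ by Lemma 3.1 and Cauchy–Schwarz. The second part is centered given $\mathcal F_0$. Bernstein's inequality and Assumption 4.3 bound it by a multiple of
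$$
\bar r\sqrt{\frac{\log n}{nm}}+\frac{\zeta_n\sqrt s\,\bar r\log n}{nm}\lesssim\bar r\Delta_n .
$$
This proves the bound on $R$.

Finally, given $\mathcal F_J$, the sum in (3.4) has independent centered terms of size $O(1/(nh))$. Their total variance is $O(\|w-1/f_t\|_{\mathbb A_J}^2/(nh))$. Lemma 3.1 and Bernstein's inequality give (3.4). ∎

**Proof of Corollary 3.1.** Both $\rho$ and $\bar r$ are polynomially small, and $h\le m\le h_1$ eventually because $\rho\ge\log n/n$. Assumption 4 follows. We have $e_n\asymp h_1^3=\rho_0^{3/7}+\bar r$ and $\omega_n\asymp\rho^{2/5}$, so
$$
\mathcal R_n\lesssim\rho_0^{29/35}+\bar r(\bar r+\rho^{2/5}+\Delta_n)+h^2h_1+o((nh)^{-1/2}).
$$
The first term is $o((nh)^{-1/2})$ by (1.1) if $n_0/n\to0$ slowly. So is $h^2h_1$, since $nh^5=O(1)$. Also $(\mathbb P_N-\mathbb P)\nu_t=O(\sqrt{\log n/n})$ w.h.p. This proves Part 1.

For Part 2, run (3.1) with the logistic link, response $1\{T\le t'\}$, regressors $b(X)$ and the unlocalized training average, at $t'=t\pm\rho_0^{1/6}$. The proof of Theorem 3.1 applies with no interpolation error. It gives $\|\hat F_{t'}-F_{t'}\|_{\mathbb P_N}\lesssim\sqrt{\rho_0}$. As in SUZ, form the central difference quotient. Clip it to $[C_0^{-1},C_0]$ and let $w^0$ be its reciprocal. Then $\Delta_n\lesssim\rho_0^{1/3}$, so both $\mathcal R_n$ and (3.4) are $o((nh)^{-1/2})$.

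The remaining difference from the stated expansion is $(\mathbb P_N-\mathbb P)[K_h(T-t)(\nu_T-\nu_t)/f_t]$. The function in brackets is $O(\log n)$ and has variance $O(h)$. Bernstein's inequality shows that this term is negligible. ∎

**Proof of Theorem 4.1.** We use three results for centered vectors in $\mathbb R^d$.

- Suppose that independent vectors have entries bounded by $B$ and average variance one in each coordinate. On rectangles, the law of their normalized sum is within $O((B^2\log^7(dN)/N)^{1/6})$ of the Gaussian law with the same covariance (Chernozhukov, Chetverikov and Kato, 2017, Proposition 2.1).
- The maximum of a Gaussian vector with unit variances falls in an interval of length $y$ with probability $O(y\sqrt{\log 2d})$ (Nazarov's inequality; ibid., Lemma A.1).
- If the covariances of two such Gaussian vectors differ entrywise by at most $y$, the CDFs of their maxima differ by $O(y^{1/3}(1\vee\log(d/y))^{2/3})$ (Chernozhukov, Chetverikov and Kato, 2015, Theorem 2).

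Absolute values are handled by adjoining the negative of each coordinate.

Let $\mathcal H$ be generated by the training sample and all $(X_i,T_i)$. The weights at every grid point are $\mathcal H$-measurable. Thus the vectors $\psi_i=(w_iK_h(T_i-t)\epsilon_i)_{\mathcal G}$ are independent and centered given $\mathcal H$.

The first coordinate of $D$ is bounded above and away from zero. Since $\omega_n\to0$, Lemma 3.1 gives $\mathbb A_Jw^2\asymp1$. By (A.1) and Bernstein's inequality, $h\mathbb P_N[w^2K_h^2]\asymp1$. Hence $\sigma^2=\operatorname{Var}(\mathbb P_N\psi\mid\mathcal H)\asymp1/(nh)$ uniformly on $\mathcal G$. The first result applies with $B\asymp h^{-1/2}$, and its error tends to zero. Let $\Phi_n$ be the conditional CDF of the maximal absolute coordinate of the resulting standardized Gaussian vector.

Given $\mathcal H$, Bernstein's inequality puts every entry of $h\mathbb P_N\psi\psi'$ within $O(\sqrt{\log n/(nh)})$ of its mean. By (A.1), (A.6) and Bernstein's inequality, at every grid point
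$$
h\mathbb P_N(\hat\psi-\psi)^2\lesssim e_n^2+\log n/(nh).
$$
So $\hat\sigma/\sigma-1$ and the errors in the bootstrap correlations are uniformly polynomially small. By the third result, the bootstrap CDF is uniformly within $o_p(1)$ of $\Phi_n$.

By Theorem 3.2, $\max_{\mathcal G}|\hat\mu-\mu|/\hat\sigma$ differs from $\max_{\mathcal G}|\mathbb P_N\psi|/\sigma$ by $o_p(\log^{-1/2}(2|\mathcal G|))$. By the first two results, its conditional CDF is also uniformly within $o_p(1)$ of $\Phi_n$. Since $\Phi_n$ is continuous, the coverage tends to $1-a$. ∎

**Proof of Theorem 5.1.** We use the equivalence
$$
\beta\ge\beta_*\iff\bar\alpha(2\beta+1)+\beta\ge\alpha .\tag{A.7}
$$
For the upper bounds, take $n_0=\lfloor n/2\rfloor$, $\kappa\ge\alpha$ and $h_1=\rho^{1/(2\alpha+1)}$, so that $e_n\asymp\rho^{\bar\alpha}$. Clip the estimator to $[-C_0,C_0]$, which makes exceptional events negligible. In both constructions below the weights are bounded and do not use the outcomes in the main sample. The linear terms thus have second moment $O(1/(nh))$.

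*Upper bound for $\beta\ge\beta_*$.* Take $h=n^{-1/(2\alpha+1)}$ and $m=\rho^{1/(2\beta+1)}\vee h$. If $m>h$, then $e_n\omega_n\asymp\rho^{\bar\alpha+\bar\beta}$. Otherwise $\rho\le h^{2\beta+1}$, and (A.7) gives $e_n\omega_n\lesssim\rho^{\bar\alpha}h^\beta\le h^\alpha$. The term $\|G''\|_\infty e_n^2$ vanishes in the mean case and is $O(\rho^{\bar\alpha+\bar\beta})$ if $\beta\le\alpha$. The other terms in Theorem 3.2 are $O(h^\alpha)=O(n^{-\bar\alpha})$.

*Upper bound for $\beta<\beta_*$.* Here we balance directly in the narrow window. Take
$$
h=(n^{-1}\vee\rho^{2\bar\alpha+1})^{1/(2\alpha+1)}\in[\rho,h_1],
$$
and define $\tilde Z$ like $Z$, with $h$ in place of $h_1$. Use (3.3) with any weights, computed without the outcomes in the main sample, that satisfy $|w_i|\le C$ and
$$
\big\|\mathbb P_N[wK_h(T-t)G'(\hat\eta_T)\tilde Z]-(\mathbb P_ND,0,\dots,0)\big\|_\infty\le C\sqrt{L/(nh)} .\tag{A.8}
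$$
Such weights exist w.h.p. for large $C$; if they do not, set $w=0$. Indeed, $\int K\pi_k=1\{k=0\}$, so the choice $w=G'(\hat\eta_t)/\{G'(\hat\eta_T)f_T\}$ centers the vector in (A.8) given $\mathcal F_0$. Bernstein's inequality then applies.

Let $\tilde\delta_k=\theta_{t+hv_k}-\sum_l\pi_l(hv_k/h_1)\hat\vartheta_l$. If each $\hat\vartheta_l$ is replaced by $\theta_{t_l}$, this vector is $(k_\alpha+2)s$-sparse. Its Euclidean norm is then $O(h_1^\alpha)$, by interpolation and Assumption 3.1. Theorem 3.1 therefore gives $\|\tilde\delta\|_1\lesssim\sqrt s\,e_n$.

Interpolation on the narrow window and Taylor's theorem give
$$
g_T=G'(\hat\eta_T)\tilde Z'\tilde\delta+O(Hh^\alpha+\Xi^2),\qquad g_t=D'\tilde\delta_0+O(\Xi^2).
$$
Insert these in (A.5). Use (A.8) for the linear part, and Bernstein's inequality given $\mathcal F_0$ for the rest. This yields
$$
|R|\lesssim e_n\sqrt{\rho/h}+h^\alpha+e_n^2+\log n/(nh)\lesssim h^\alpha .
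$$
Since $(nh)^{-1/2}\le h^\alpha\asymp r_n^*$, Part 1 follows.

*Lower bound: construction.* We perturb both nuisance functions along one unknown sparse direction, as Cai and Guo (2017) do for linear regression. Localized mixtures also appear in Kennedy et al. (2024). Here the two perturbations have different widths.

Shift the evaluation point to zero. Let $X$ be uniform on $\{\pm1\}^{p-1}$ and $b(X)=(1,X')'$. Take $s'=s-1$ disjoint blocks of $p'=\lfloor(p-1)/s'\rfloor$ coordinates, and let $S$ contain one uniformly chosen coordinate from each block. Put
$$
U=s'^{-1/2}\sum_{l\in S}X_l,\qquad M_n=\sqrt{8\log n},\qquad \bar U=U1\{|U|\le M_n\}.
$$
Hoeffding's inequality gives $\mathbb P(|U|>M_n)\le2n^{-4}$. With $\beta'=\beta\vee\beta_*$ and a small constant $c_1$, set
$$
h_1=\rho^{1/(2\alpha+1)},\qquad m=\rho^{1/(2\beta'+1)},\qquad a_1=c_1h_1^\alpha,\qquad a_2=c_1m^{\beta'} .
$$
Then $a_1a_2$ is of the order of the second term of $r_n^*$.

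Let $\phi$ be smooth and supported in $[-1,1]$, with $\phi(0)=1$. Define a law $\tilde P_S$ by
$$
F_t=\Lambda\big(t+a_2t\phi(t/m)\bar U\big),\qquad \eta_t=a_1\phi(t/h_1)\bar U .
$$
The first function is a CDF in $t$ because $a_2M_n\to0$. In the mean case, let $Y\in\{\pm1\}$ have conditional mean $\eta_T$. In the distribution case, let $Y-u+\eta_T$ be conditionally standard logistic. Either law arises from the structural model with an independent uniform $A$.

Differentiating $F_t$, we can write
$$
\nu_t=G(0)+a_1\Upsilon_1(t/h_1,\bar U),\qquad f_t=\Lambda'(t)\{1+a_2\Upsilon_2(t/m,\bar U)\}.
$$
Each $\Upsilon_l(\cdot,\bar U)$ is supported in $[-1,1]$, and it and its derivatives of any fixed order are $O(|\bar U|)$. Also $\Upsilon_2(0,\bar U)=\bar U$. Thus Assumption 2 holds with $H=C(1+|\bar U|)$.

Let $P_S$ be $\tilde P_S$ conditioned on $|U|\le M_n$. Under $P_S$, both $\eta_t$ and $\Lambda^{-1}(F_t)$ are exactly $s$-sparse. Assumption 3.1 survives the conditioning, by Cauchy–Schwarz and $\mathbb E(b'\delta)^4\le3\|\delta\|_2^4$. So $P_S$ belongs to the stated subclass. Conditioning changes the law in total variation, and the target, by $O(n^{-4})$.

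*The null law.* Under $P_0$, let $X$ be uniform and independent of $(T,Y)$. Give $(T,Y)$ its marginal law under $\tilde P_S$, which does not depend on $S$. Both nuisance functions then involve only the intercept, and the density $\mathbb Ef_t$ has bounded $C^\beta$ norm. The regression function is
$$
\frac{\mathbb E[f_t\nu_t]}{\mathbb Ef_t}=\mathbb E\nu_t+a_1a_2\frac{\operatorname{Cov}\{\Upsilon_1(t/h_1,\bar U),\Upsilon_2(t/m,\bar U)\}}{1+a_2\mathbb E\Upsilon_2(t/m,\bar U)} .
$$
The first term has bounded $C^\alpha$ norm. The second has norm $O(a_1a_2(h_1\wedge m)^{-\alpha})$. This is bounded because $a_1a_2\le h_1^\alpha$ and, by (A.7),
$$
a_1a_2\le m^{\bar\alpha(2\beta'+1)+\beta'}\le m^\alpha .
$$
The regression function is uniformly close to $G(0)$, so applying $G^{-1}$ preserves the bound. Hence $P_0$ is also in the subclass. Since $\mathbb E\bar U=0$, the targets are separated by
$$
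\mu_{P_0}(0)-\mu_{\tilde P_S}(0)=a_2\mathbb E[\bar U\,G(a_1\bar U)]\gtrsim a_1a_2 .\tag{A.9}
$$

*Indistinguishability.* The likelihood ratio $W_S=d\tilde P_S/dP_0$ satisfies
$$
|W_S-1|\lesssim(1+|\bar U|)\big(a_11\{|T|\le h_1\}+a_21\{|T|\le m\}\big).
$$
Therefore $\mathbb E_0(W_S-1)^2\lesssim a_1^2h_1+a_2^2m=2c_1^2\rho$.

Given $(T,Y)$, $W_S-1$ is a centered symmetric function of $(X_l)_{l\in S}$, and the function is the same for every $S$. Expand it in products of coordinates. The coefficient of a product depends only on its degree $j\ge1$. With $k=|S\cap S'|$, the inequality $\binom kj\le(k/s')\binom{s'}j$ gives the covariance bound of Hoeffding (1948):
$$
0\le\mathbb E_0(W_S-1)(W_{S'}-1)\le Cc_1^2\rho\,k/s' .
$$
For independent $S$ and $S'$, $k$ is binomial with parameters $(s',1/p')$. The $\chi^2$ divergence of the mixture of the $\tilde P_S^n$ from $P_0^n$ thus satisfies
$$
1+\chi^2\le\mathbb Ee^{2Cc_1^2Lk}\le\exp\big\{(s'/p')(p\vee n)^{2Cc_1^2}\big\}.
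$$
The conditions $s\le n$ and $p\ge s^2n^{c_0}$ imply $s'/p'\lesssim(p\vee n)^{-c}$ for some $c>0$. So $\chi^2\to0$ when $c_1$ is small. The mixture of the $P_S^n$ is then within $o(1)$ of $P_0^n$ in total variation. Le Cam's testing argument and (A.9) give the second term of $r_n^*$.

For the first term, let $T$ be logistic and independent of $X$. Compare $\eta_t=0$ with $\eta_t=c_1h^\alpha\phi(t/h)$, where $h=n^{-1/(2\alpha+1)}$. The Kullback–Leibler divergence of the product laws is $O(c_1^2)$, and the targets differ by a multiple of $c_1n^{-\bar\alpha}$. Le Cam's argument applies again.

Finally, dividing both $a_1$ and $a_2$ by $M_n$ makes $H$ bounded and divides the bound in (A.9) by $8\log n$. ∎

## Appendix B. Proofs of the Technical Lemmas

**Proof of Lemma A.1.** We use the sparse isometry theorem for bounded rows of Rudelson and Zhou (2013; Section 4 of arXiv:1106.1151). Suppose that $n'$ i.i.d. vectors in $\mathbb R^d$ have entries bounded by $B$, and that their second-moment matrix has smallest $k$-sparse eigenvalue $\underline\lambda>0$. Put $x=CB^2k\log d/\underline\lambda$. If $n'\ge x\log^3x$, then with probability at least $1-2\exp\{-c\underline\lambda n'/(B^2k)\}$, the empirical and population $L^2$ norms of all $k$-sparse linear forms agree within a factor of two.

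Apply this, with $k$ the smaller of $Ms$ and the dimension, to
$$
b(X),\qquad \frac{b(X)1\{|T-t|\le m_j\}}{\sqrt{2m_j}},\qquad \frac{Z1\{|T-t|\le h_1\}}{\sqrt{2h_1}} .
$$
Their population sparse eigenvalues are bounded above and away from zero, by overlap, Assumption 3.1 and the linear independence of the $\pi_k$. Assumption 4.3 gives the sample size condition and a failure probability $O(n^{-5})$. Thus $\|b'\delta\|_{\mathbb A_j}\asymp\|\delta\|_2$ and $\|Z'\delta\|_{\mathbb Q}\asymp\|\delta\|_2$ for $Ms$-sparse $\delta$. Duality gives the second bound of Part 1.

Now sort the coordinates of an arbitrary $\delta$ by decreasing size, and cut them into blocks $\delta^{(1)},\delta^{(2)},\dots$ of length $k$. Then
$$
\sum_{l\ge2}\|\delta^{(l)}\|_2\le\|\delta\|_1/\sqrt k .
$$
With $k=s$, the triangle inequality gives the opening claim and the first bound of Part 1. With $k=Ms$, it gives $\|\delta^{(1)}\|_2\lesssim\|Z'\delta\|_{\mathbb Q}+\|\delta\|_1/\sqrt{Ms}$, and hence Part 2.

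Part 3 is Bernstein's inequality for the nonnegative functions $H^2\le C_0^2\log^2n$ and $r_{t_k}^2\le\zeta_n^2s\bar r^2$, combined with Assumption 4.3. ∎

**Proof of Lemma A.2.** Condition on $\mathcal F_{j-1}$ and apply (A.1). For $j\ge2$ this is allowed because $2m_j=m_{j-1}$. The two left-hand sides have conditional means
$$
\mathbb M_{j-1}[zD]\qquad\text{and}\qquad\mathbb M_{j-1}\Big[zD\int K^\circ(v)f_{t+m_jv}dv\Big].
$$
In coordinate $l$, the summands are $O(\zeta_n/(nm))$. The total variance is $O(\mathbb A_{j-1}b_l^2/(nm))$, which is $O(1/(nm))$ by Lemma A.1. By Bernstein's inequality and Assumption 4.3, every coordinate deviates from its mean by $O(\sqrt{L/(nm)})$. The deviation in $\|\cdot\|_{(s)}$ is thus $O(\sqrt{\rho/m})$, which proves the first claim.

The moment conditions on $K^\circ$ give $|\int K^\circ(v)f_{t+m_jv}dv-f_t|\lesssim Hm^\beta$. By Lemma A.1, the second conditional mean is within $O(m^\beta)$ of $\mathbb M_{j-1}[f_tzD]$ in $\|\cdot\|_{(s)}$. Applying the first claim to $f_tz$ finishes the proof. ∎
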